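# An order theorem and sharp rate bounds for block triangular preconditioned GAOR methods for M-matrix systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the preconditioned GAOR method, with $0<\omega\le1$ and $0\le\gamma\le1$, for a $2\times2$ block matrix $H=I-J$ with $J\ge0$ and $\rho(J)<1$. The preconditioners are nonsingular block lower triangular matrices $P\ge0$ with $PH\le I$. Of two entrywise comparable preconditioners, the larger is shown to be at least as good, both in spectral radius and in the componentwise error bound at every step, provided that one of them satisfies $H_0P\le I$. Here $H_0$ is the block lower triangular part of $H$. This removes, for the non-strict inequalities, the diagonal hypotheses in two theorems of Miao, Wang and Wang. It also gives preconditioners of essentially the same cost that are never worse than theirs in the admissible range of weights, and that can be faster by a factor proportional to the dimension. For the Neumann preconditioners built from $H_0$ we find the exact range of the convergence factor in terms of the unpreconditioned one. In particular, a preconditioner $I+Q$ with $0\le Q\le I-H_0$ can at most triple the asymptotic rate of convergence, and the constant three is attained.

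**Keywords** Preconditioner, GAOR method, M-matrix, weighted linear least squares problem, comparison theorem.

**MSC(2010)** 65F10, 65F08, 15B48.

## 1. Introduction

Let $p,q\ge1$ and $n=p+q$. We are concerned with the system

$$Hy=f,\qquad H=\begin{bmatrix}I_p-B&U\\ L&I_q-C\end{bmatrix},\tag{1.1}$$

with real blocks $B=(b_{ij})$, $C=(c_{ij})$, $L=(l_{ij})$ and $U=(u_{ij})$. Such systems occur in the treatment of weighted linear least squares problems. The generalized AOR (GAOR) method of Yuan and Jin [17] solves them without inverting the diagonal blocks.

Given a nonsingular preconditioner $P$, put $R=I-PH$. Let $E$ be the matrix obtained from $R$ by keeping its $(2,1)$ block and replacing the other blocks by zero. The GAOR method for $PHy=Pf$ reads

$$y^{(k+1)}=y^{(k)}+\omega(I-\gamma E)^{-1}P\,(f-Hy^{(k)}),\qquad k=0,1,2,\dots\tag{1.2}$$

Since $E^2=0$, its iteration matrix is

$$T_{\omega\gamma}(P)=I-\omega(I+\gamma E)PH=(1-\omega)I+\omega(I+\gamma E)(R-\gamma E).\tag{1.3}$$

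The choice $P=I$ gives the original method. Throughout the paper we assume

$$B\ge0,\quad C\ge0,\quad L\le0,\quad U\le0,\qquad 0<\omega\le1,\quad 0\le\gamma\le1.\tag{1.4}$$

Comparison theorems for (1.2) have been obtained for a succession of particular preconditioners; see [7, 8, 10, 13, 14, 18–20]. The closest work is that of Miao, Wang and Wang [9]. They introduce two block lower triangular preconditioners and, in six theorems, compare them with $P=I$ and with four earlier choices. Two of these theorems assume $b_{ii}=1$ or $b_{ii}\ge1$ for certain $i$, and the authors observe that their experiments do not require these assumptions.

Two general theories are also relevant. For the point AOR method, Wang and Song [15] and Song [11] compare general nonnegative preconditioners with $P=I$. For two splittings of a monotone matrix, an inequality $M_1^{-1}\ge M_2^{-1}$ orders the spectral radii if the splittings are weak nonnegative of different types [3, 16], but not if they are merely weak regular [5]. This covers the spectral radius inequality in Theorem 4.1 below when both acceleration parameters are zero. For $\gamma>0$, however, the GAOR splittings need not be of the second type (Remark 4.1).

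We treat all *admissible* preconditioners, that is, the nonsingular block lower triangular $P\ge0$ with $PH\le I$. We call such a $P$ *two-sided* if also $H_0P\le I$, where $H_0$ is $H$ with $U$ replaced by zero. Under (1.4), and in the convergent case $\rho(I-H)<1$, we prove the following.

- If $P\le P'$ are admissible and one of them is two-sided, then $P'$ is at least as good as $P$, asymptotically and in the componentwise error bound at every step (Theorem 4.1). If $I-PH>0$ and the diagonal entries of $P$ are at most one, two-sidedness is also necessary for the stepwise comparison with all larger admissible $P'$ (Theorem 4.2).
- For irreducible $H$ and $\gamma<1$, a graph condition decides exactly when enlarging a two-sided preconditioner strictly reduces the spectral radius (Theorem 4.3).
- The six comparisons of [9] follow, with one parameter range corrected. The conditions $b_{ii}=1$ and $b_{ii}\ge1$ are not needed for the non-strict inequalities, and $b_{ii}>0$ for all $i$ can replace them for the strict ones (Corollary 4.1 and Theorem 4.4).
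- In the corrected range, both preconditioners of [9] are dominated by parameter-free ones of essentially the same cost (Theorem 4.5). The gain can grow linearly with $n$ (Example 5.1).
- For the Neumann preconditioners built from $H_0$ we give lower and upper bounds on the convergence factor. If the blocks are large enough, every value between the bounds occurs, for each $\gamma$ (Theorem 4.6).

## 2. Preliminaries

Inequalities between matrices or vectors are entrywise, and $A>0$ means that every entry is positive. We write $\rho(A)$ for the spectral radius and $e_i$ for the $i$th unit vector.

The graph of a square matrix $A$ has an arc $i\to j$, of weight $a_{ij}$, whenever $a_{ij}\ne0$. Its strongly connected components are the *classes* of $A$. A class is *final* if no arc leaves it, and *initial* if no arc enters it from outside. A matrix with just one class is *irreducible*; this includes all matrices of order one. The number $\rho(A)$ is the largest spectral radius of the principal submatrices belonging to the classes.

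We need three standard facts.

**Lemma 2.1** ([12]). *If $A\ge0$, then $\rho(A)$ is an eigenvalue with nonnegative left and right eigenvectors. These can be taken positive if $A$ is irreducible. If $0\le A\le A'$, then $\rho(A)\le\rho(A')$.*

**Lemma 2.2** ([2]). *Let $A\ge0$.*

(a) *If $Ax\ge\alpha x$ for some $x\ge0$, $x\ne0$, then $\rho(A)\ge\alpha$.*

(b) *Let $A$ be irreducible and $x>0$. Then $Ax\le\alpha x$ implies $\rho(A)\le\alpha$, and $Ax\ge\alpha x$ implies $\rho(A)\ge\alpha$. In both cases $\rho(A)=\alpha$ if and only if $Ax=\alpha x$.*

**Lemma 2.3** ([12, Theorem 3.37]). *Let $A=M-N$ be a weak regular splitting, that is, $M^{-1}\ge0$ and $M^{-1}N\ge0$. Then $\rho(M^{-1}N)<1$ if and only if $A$ is nonsingular and $A^{-1}\ge0$.*

We use the notation $H_1=I_p-B$, $H_2=I_q-C$ and

$$J=I-H=\begin{bmatrix}B&-U\\-L&C\end{bmatrix},\qquad J_0=I-H_0=\begin{bmatrix}B&0\\-L&C\end{bmatrix}.$$

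The diagonal part of $J$ is denoted by $D$. Thus $0\le D\le J_0\le J$.

## 3. Preconditioned GAOR methods

We first recall the earlier preconditioners, then place them in a general class, and finally introduce the new ones.

Let $S_1$ and $V_1$ have the subdiagonal entries $\beta_{i+1}b_{i+1,i}$ and $\tau_{j+1}c_{j+1,j}$, respectively, and zeros elsewhere. Let $K_1\in\mathbb R^{q\times p}$ have the single entry $-l_{q1}/\theta$ in position $(q,1)$. Let $S_2$ and $V_2$ consist of the first superdiagonals of $B$ and $C$, and let $K_2$ consist of the main diagonal of $-L$. The preconditioners of [9] are

$$\widehat P_i=\begin{bmatrix}I_p+S_i&0\\K_i&I_q+V_i\end{bmatrix},\qquad i=1,2.\tag{3.1}$$

The blocks $K_i$ go back to Zhou et al. [20], $S_1$ to Shen et al. [10], and $S_2$ to Wang et al. [14]. In [9], the matrices (3.1) are compared with the following:

- $\widetilde P_1$ of Zhao et al. [19] and $\widetilde P_2$ of Huang et al. [7], obtained by deleting $K_i$ from $\widehat P_i$;
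- $\overline P_1$ of [7], obtained by deleting $V_1$ from $\widehat P_1$;
- $\overline P_2$ of [20], obtained by deleting $S_2$ and $V_2$ from $\widehat P_2$.

**Definition 3.1.** A nonsingular matrix

$$P=\begin{bmatrix}X&0\\K&Y\end{bmatrix}$$

is *admissible* if $P\ge0$ and $PH\le I$. It is *two-sided* if it is admissible and $H_0P\le I$, that is,

$$I_p-H_1X\ge0,\qquad -(LX+H_2K)\ge0,\qquad I_q-H_2Y\ge0.\tag{3.2}$$

**Lemma 3.1.** *If $P$ is admissible, then $T_{\omega\gamma}(P)\ge0$ and*

$$\rho(T_{\omega\gamma}(P))=1-\omega+\omega\rho(T_{1\gamma}(P)).\tag{3.3}$$

*Moreover, $\rho(T_{\omega\gamma}(P))<1$ if and only if $\rho(J)<1$.*

**Proof.** Since $R\ge E\ge0$, the first two claims follow from (1.3) and Lemma 2.1. By (1.3), $T_{\omega\gamma}(P)$ is the iteration matrix of a weak regular splitting of $H$ with $M^{-1}=\omega(I+\gamma E)P$. Apply Lemma 2.3 to this splitting and to $H=I-J$. □

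**Remark 3.1.** The matrices $\widetilde P_2$ and $\overline P_2$ have determinant one and the form $I+Q$ with $0\le Q\le J_0$. They are admissible, because $I-(I+Q)H=J-Q+QJ$. If some $b_{ii}\ge1$, then $\rho(J)\ge1$, so neither gives a convergent method. Hence the convergence assumption in [9, Theorem 4.6] is incompatible with its diagonal hypothesis. The same is true of [9, Theorem 4.4] when $p\ge3$.

In view of Lemma 3.1, **we assume from now on that $\rho(J)<1$**. Then $H^{-1}=\sum_{k\ge0}J^k\ge0$, and $H^{-1}>0$ if $H$ is irreducible. The diagonal entries of $D$ are less than one. The weights in $\widehat P_1$, $\widetilde P_1$ and $\overline P_1$ are always taken in the range

$$0<\beta_{i+1}<\frac1{1-b_{ii}},\qquad 0<\tau_{j+1}<\frac1{1-c_{jj}},\qquad \theta>1-b_{11}.\tag{3.4}$$

**Remark 3.2.** In [9, Theorem 4.1] the last condition is printed as $0<\theta<1-b_{11}$. That range cannot be used. The trace of $T_{10}(\widehat P_1)$ is a constant plus $l_{q1}u_{1q}/\theta$, so the spectral radius is unbounded as $\theta\to0$ whenever $l_{q1}u_{1q}\ne0$.

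Let $N_i$ agree with $J$ in the positions occupied by $S_i$, $V_i$ and $K_i$ in (3.1), and vanish elsewhere. We propose

$$P_i^\sharp=(I-D-N_i)^{-1},\qquad i=1,2.\tag{3.5}$$

This is the classical step of replacing a multiplication by a substitution. We also consider truncated Neumann series, in the manner of [4], formed from $J_0$:

$$P^{(m)}=I+J_0+\dots+J_0^{m-1},\qquad m\ge2.\tag{3.6}$$

**Proposition 3.1.** (a) *The matrices $I+Q$ with $0\le Q\le J_0$, the matrices $(I-N)^{-1}$ with $0\le N\le J_0$, and the matrices $P^{(m)}$ are two-sided. In particular, so are $I$, $\widehat P_2$, $\widetilde P_2$, $\overline P_2$, $P_1^\sharp$ and $P_2^\sharp$.*

(b) *Each $P\in\{\widehat P_1,\widetilde P_1,\overline P_1\}$ is admissible, and $PH$ is irreducible if $H$ is.*

(c) *$\widehat P_i\le P_i^\sharp$ for $i=1,2$.*

**Proof.** (a) Since $\rho(J_0)<1$, all these matrices are nonsingular and nonnegative. In the three cases, respectively,

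$$\begin{aligned}
I-PH&=J-Q+QJ,& I-H_0P&=J_0-Q+J_0Q,\\
I-PH&=P(J-N),& I-H_0P&=(J_0-N)P,\\
I-PH&=J_0^m+P(J-J_0),& I-H_0P&=J_0^m.
\end{aligned}$$

All right-hand sides are nonnegative.

(b) Here $P=I+Q$ with $Q\ge0$ strictly lower triangular, and

$$I-PH=[J-Q(I-D)]+Q(J-D).$$

By (3.4), the bracket is nonnegative and has the same nonzero pattern as $J$. The last term is nonnegative.

(c) Keeping two terms of a Neumann series and using (3.4), we get

$$P_i^\sharp\ge(I-D)^{-1}+(I-D)^{-1}N_i(I-D)^{-1}\ge I+N_i(I-D)^{-1}\ge\widehat P_i.\qquad\square$$

The matrix $I-D-N_i$ is block triangular with bidiagonal diagonal blocks. Applying $P_i^\sharp$ by substitution therefore costs the same as applying $\widehat P_i$, plus $n$ divisions. Neither $P_i^\sharp$ nor $P_i^\sharp H$ has to be formed, since $Ez$ is obtained by applying $-PH$ to $(z_1^T,0)^T$ and keeping the second block.

## 4. Comparison results

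We begin with the general order theorem. For a second preconditioner $P'$, the symbols $X',K',Y',R',E'$ have the obvious meaning. Put $Z=I_p-\gamma H_1X$ and

$$\Lambda=\begin{bmatrix}I_p&0\\-\gamma LX&I_q\end{bmatrix},\quad F=\begin{bmatrix}X&0\\KZ&Y\end{bmatrix},\quad \Gamma=\begin{bmatrix}X'-X&0\\(K'-K)Z&Y'-Y\end{bmatrix},\quad \Theta=I-\Lambda HF.\tag{4.1}$$

The point of the next lemma is that the modified residual $\Lambda(f-Hy^{(k)})$ is propagated by a nonnegative matrix, and that a change of preconditioner acts on this same vector with a definite sign.

**Lemma 4.1.** *Let $P$ be two-sided and $P'$ admissible. Let $T=T_{\omega\gamma}(P)$ and $T'=T_{\omega'\gamma'}(P')$, where both parameter pairs satisfy (1.4).*

(a) *We have $Z\ge(1-\gamma)I_p$, $\Lambda\ge0$, $F\ge0$ and $\Theta\ge(1-\gamma)(I-HP)\ge0$.*

(b) *We have $T=I-\omega F\Lambda H$ and $\Lambda HT=[(1-\omega)I+\omega\Theta]\Lambda H$.*

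(c) *We have $(\Lambda H)^{-1}\ge(1-\gamma)H^{-1}$.*

(d) *We have $T-T'=\Omega\Lambda H$, where*

$$\Omega=\omega'(I+\gamma E')\Gamma+\omega'(\gamma'-\gamma)E'P'+(\omega'-\omega)F.$$

**Proof.** (a) By (3.2), $Z=(1-\gamma)I_p+\gamma(I_p-H_1X)\ge(1-\gamma)I_p$. Hence $F\ge0$, and clearly $\Lambda\ge0$. Block multiplication, using $(L-\gamma LXH_1)X=LXZ$, gives

$$\Theta=\begin{bmatrix}(I_p-H_1X)-UKZ&-UY\\ -(LX+H_2K)Z+\gamma LXUKZ&(I_q-H_2Y)+\gamma LXUY\end{bmatrix}.\tag{4.2}$$

Every displayed summand, taken with its sign, is nonnegative by (1.4) and (3.2). On the other hand,

$$I-HP=\begin{bmatrix}(I_p-H_1X)-UK&-UY\\-(LX+H_2K)&I_q-H_2Y\end{bmatrix}\ge0.$$

Comparing blocks proves (a).

(b) The $(2,1)$ block of $E$ is $-(KH_1+YL)$. Thus

$$(I+\gamma E)P=\begin{bmatrix}X&0\\KZ-\gamma YLX&Y\end{bmatrix}=F\Lambda,$$

and both identities follow from (1.3).

(c) We have $\Lambda^{-1}=\gamma H\operatorname{diag}(X,0)+\operatorname{diag}(Z,I_q)$. Therefore

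$$(\Lambda H)^{-1}=\gamma\operatorname{diag}(X,0)+H^{-1}\operatorname{diag}(Z,I_q)\ge(1-\gamma)H^{-1}.$$

(d) Put $L'=K'H_1+Y'L$. Then

$$F+(I+\gamma E')\Gamma=\begin{bmatrix}X'&0\\K'Z-\gamma L'(X'-X)&Y'\end{bmatrix}.$$

Right multiplication by $\Lambda$ changes only the $(2,1)$ block, which becomes

$$K'Z-\gamma L'(X'-X)-\gamma Y'LX=K'-\gamma L'X'.$$

Hence $[F+(I+\gamma E')\Gamma]\Lambda=(I+\gamma E')P'$. Also $E'P'\Lambda=E'P'$, because the second block column of $E'P'$ is zero. It follows that $\Omega\Lambda=\omega'(I+\gamma'E')P'-\omega F\Lambda$. Multiplying on the right by $H$ gives (d). □

**Theorem 4.1.** *Assume (1.4) and $\rho(J)<1$. Let $P$ and $P'$ be admissible, at least one of them two-sided, and let*

$$P\le P',\qquad 0<\omega\le\omega'\le1,\qquad 0\le\gamma\le\gamma'\le1.$$

*Then*

$$0\le T_{\omega'\gamma'}(P')^k\,H^{-1}\le T_{\omega\gamma}(P)^k\,H^{-1}\qquad\text{for all }k\ge0,\tag{4.3}$$

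*and*

$$\rho(T_{\omega'\gamma'}(P'))\le\rho(T_{\omega\gamma}(P))<1.\tag{4.4}$$

**Proof.** Write $T$ and $T'$ as in Lemma 4.1, and suppose first that $P$ is two-sided. By telescoping and Lemma 4.1(b), (d),

$$\begin{aligned}
(T^k-T'^k)H^{-1}&=\sum_{j=0}^{k-1}T'^j(T-T')T^{k-1-j}H^{-1}\\
&=\sum_{j=0}^{k-1}T'^j\,\Omega\,[(1-\omega)I+\omega\Theta]^{k-1-j}\Lambda.
\end{aligned}\tag{4.5}$$

The hypotheses give $\Gamma\ge0$ and $\Omega\ge0$. All other factors are nonnegative by Lemmas 3.1 and 4.1(a). This proves (4.3).

If $P'$ is two-sided, use (4.5) with the triples $(P,\omega,\gamma)$ and $(P',\omega',\gamma')$ interchanged. The corresponding $\Omega$ is nonpositive and the other factors are nonnegative. So $(T'^k-T^k)H^{-1}\le0$, which is again (4.3).

Finally, (4.3) yields $\|T'^k\|_\infty\le\|T^k\|_\infty\|H^{-1}\|_\infty\|H\|_\infty$. Taking $k$th roots and letting $k\to\infty$, we obtain (4.4), where the last inequality comes from Lemma 3.1. □

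To interpret (4.3), let $y^*=H^{-1}f$ and $r^{(0)}=f-Hy^{(0)}$, so that $y^*-y^{(k)}=T^kH^{-1}r^{(0)}$. If both methods start from the same vector and $r^{(0)}\ge0$, their iterates satisfy $y^{(k)}\le y'^{(k)}\le y^*$ for every $k$. For residuals of arbitrary sign, $T^kH^{-1}v$ is the best componentwise error bound valid for all $|r^{(0)}|\le v$, and (4.3) orders these bounds.

The theorem also settles the choice of weights in $[0,1]$. Among all $I+Q$ with $0\le Q\le J_0$ and a prescribed sparsity pattern, it is optimal to let $Q$ agree with $J_0$ on the whole pattern. Within (1.4), it is optimal to take $\omega=\gamma=1$.

**Remark 4.1.** Comparisons of monotone sequences of iterates for regular splittings appear in Alefeld and Volkmann [1]. For $\gamma=0$ we have $\Lambda=I$, and $\Theta\ge0$ is the second-type condition of [3, 16]. For $\gamma>0$ that condition, namely $HTH^{-1}\ge0$, can fail for two-sided $P$. For instance, if $p=q=1$, $C=0$, $X=Y=1$ and $K=-L$, then the $(2,1)$ entry of $HTH^{-1}$ is $\omega\gamma LB$, which is negative when $LB\ne0$. This is why $\Lambda$ is needed.

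The next result is a converse to Theorem 4.1.

**Theorem 4.2.** *Let $P$ be admissible, with $I-PH>0$ and all diagonal entries of $P$ at most one. Then $P$ is two-sided if and only if (4.3) holds for every admissible $P'\ge P$, for $\omega=\omega'=1$, $\gamma=\gamma'\in\{0,1\}$ and $k\in\{1,2\}$.*

**Proof.** One direction is Theorem 4.1. For the other, note that (4.5) is an algebraic identity whose derivation does not use (3.2). For any $j$ and small $\varepsilon>0$, the matrix $P'=P+\varepsilon e_ne_j^T$ is admissible.

Take $j\le p$, $\gamma=1$ and $k=1$. The right-hand side of (4.5) is then $\Gamma$, whose last row contains $\varepsilon$ times row $j$ of $I_p-H_1X$. Hence $I_p-H_1X\ge0$.

Now take any $j$, $\gamma=0$ and $k=2$. The right-hand side of (4.5) is

$$\varepsilon e_ne_j^T(I-HP)+\varepsilon T'e_ne_j^T.$$

Its $(n,l)$ entry for $l\ne j$ is $\varepsilon(I-HP)_{jl}$. So the off-diagonal entries of $I-HP$ are nonnegative. Also $(HP)_{jj}\le P_{jj}\le1$. Thus $HP\le I$, and the second block row of this inequality gives the remaining two conditions in (3.2). □

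We turn to strict inequalities. Graph conditions for strictness have been used for general splittings by Elsner et al. [6]. Given $P$ and $P'$, call a final class of $R'=I-P'H$ *active* if $\Gamma_{ij}\ne0$ for some $i$ in this class and some $j$ in an initial class of $\Theta$.

**Theorem 4.3.** *Let $H$ be irreducible and $\gamma<1$. Let $P$ be two-sided and $P'$ admissible, and put $T=T_{\omega\gamma}(P)$, $T'=T_{\omega\gamma}(P')$.*

(a) *If $P'\ge P$, then $\rho(T')<\rho(T)$ if and only if every final class of $R'$ is active.*

(b) *If $P'\le P$ and some final class of $R'$ is active, then $\rho(T')>\rho(T)$.*

(c) *If $P'\ge P$, $P'\ne P$, and $PH$ and $HP$ are irreducible, then $\rho(T')<\rho(T)$.*

**Proof.** By (3.3) we may take $\omega=1$. Let $\lambda=\rho(T)<1$. Lemma 4.1(c) gives $(\Lambda H)^{-1}>0$. If $u\ge0$ is a left eigenvector of $T$ for $\lambda$, then $v^T=u^T(\Lambda H)^{-1}$ is positive, and $v^T\Theta=\lambda v^T$ by Lemma 4.1(b).

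Let $\mathcal C$ be an initial class of $\Theta$. The columns of $\Theta$ indexed by $\mathcal C$ vanish outside the rows in $\mathcal C$. Hence $v_{\mathcal C}^T\Theta_{\mathcal{CC}}=\lambda v_{\mathcal C}^T$, and so $\rho(\Theta_{\mathcal{CC}})=\lambda$. For the same reason, a positive right Perron vector of $\Theta_{\mathcal{CC}}$, extended by zeros, is an eigenvector of $\Theta$. Summing over the initial classes gives a vector $w\ge0$ whose support is exactly their union. With $x=(\Lambda H)^{-1}w$ we have

$$\Theta w=\lambda w,\qquad x>0,\qquad Tx=\lambda x,\qquad Fw=(1-\lambda)x.\tag{4.6}$$

Lemma 4.1(d) now gives

$$T'x=\lambda x-g,\qquad g=(I+\gamma E')\Gamma w.$$

Since $T'=R'-\gamma E'+\gamma E'R'$, we have $(1-\gamma)R'\le T'\le R'+R'^2$. So $T'$ and $R'$ have the same classes and the same final classes. If $P$ and $P'$ are comparable, all entries of $\Gamma$ have one sign. No arc of $E'$ leaves a final class. Consequently $g$ vanishes on a final class if and only if $\Gamma w$ does, that is, if and only if the class is not active.

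(a) Here $g\ge0$. For every class $\mathcal C$ of $T'$ we have $T'_{\mathcal{CC}}x_{\mathcal C}\le\lambda x_{\mathcal C}$. Equality holds exactly when $\mathcal C$ is final and $g_{\mathcal C}=0$. Apply Lemma 2.2(b) to each class.

(b) Here $g\le0$. On an active final class, $T'_{\mathcal{CC}}x_{\mathcal C}\ge\lambda x_{\mathcal C}$ and equality fails. Lemma 2.2(b) gives $\rho(T')>\lambda$.

(c) By Lemma 4.1(a), $\Theta$ is irreducible. Suppose that a final class $\mathcal C$ of $R'$ is not active. Then the rows of $\Gamma$ indexed by $\mathcal C$ vanish. Since $Z\ge(1-\gamma)I_p$, so do those of $P'-P$. Thus $R$ and $R'$ agree in these rows, and no arc of $R$ leaves $\mathcal C$. As $R$ is irreducible, $\mathcal C$ contains every index and $P'=P$, a contradiction. Now apply (a). □

We next apply these results to the preconditioners of [9]. The following corollary contains Theorems 4.1, 4.2, 4.3 and 4.5 of that paper in the range (3.4). Its first assertion is a GAOR counterpart of the AOR comparisons in [11, 15].

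**Corollary 4.1.** *Let $H$ be irreducible and $\gamma<1$. Then $\rho(T_{\omega\gamma}(P'))<\rho(T_{\omega\gamma}(I))$ for every admissible $P'\ge I$ with $P'\ne I$. Moreover, under (3.4),*

$$\rho(T_{\omega\gamma}(\widehat P_1))<\rho(T_{\omega\gamma}(\widetilde P_1))\ \text{ if }K_1\ne0,\qquad \rho(T_{\omega\gamma}(\widehat P_1))<\rho(T_{\omega\gamma}(\overline P_1))\ \text{ if }V_1\ne0.$$

**Proof.** The first assertion is Theorem 4.3(c) with $P=I$. As noted in [9], $K_1S_1=0$ and $V_1K_1=0$. Hence

$$\widehat P_1=\begin{bmatrix}I_p&0\\K_1&I_q\end{bmatrix}\widetilde P_1=\begin{bmatrix}I_p&0\\0&I_q+V_1\end{bmatrix}\overline P_1.$$

By Proposition 3.1(b) and Lemma 3.1, the matrices $\widetilde P_1H$ and $\overline P_1H$ are irreducible and satisfy our standing assumptions on $H$. The two left factors above are admissible for them, because $\widehat P_1H\le I$. Apply the first assertion to these two matrices. □

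The remaining two theorems of [9] take the following form.

**Theorem 4.4.** *Let $P\in\{\widetilde P_2,\overline P_2\}$ and $P'=\widehat P_2$. Then (4.3) and (4.4) hold with no assumption on $H$ beyond (1.4) and $\rho(J)<1$. If, in addition, $H$ is irreducible, $\gamma<1$ and $b_{ii}>0$ for all $i$, then*

$$\rho(T_{\omega\gamma}(\widehat P_2))<\rho(T_{\omega\gamma}(\widetilde P_2))\ \text{ if }l_{11}<0,\qquad \rho(T_{\omega\gamma}(\widehat P_2))<\rho(T_{\omega\gamma}(\overline P_2))\ \text{ if }S_2\ne0.$$

**Proof.** The first claim follows from Proposition 3.1(a) and Theorem 4.1. For strictness we verify the criterion of Theorem 4.3(a).

We have $\widehat P_2=I+N_2$ and $R'=(J-N_2)+N_2J$. Let $\mathcal C$ be a final class of $R'$, and let $\mathcal G$ be the set of endpoints of the arcs of $N_2$ that start in $\mathcal C$. Every arc of $J-N_2$ starting in $\mathcal C$ ends in $\mathcal C$, and so does every arc of $J$ starting in $\mathcal G$. Thus no arc of $J$ leaves $\mathcal C\cup\mathcal G$, and by irreducibility this set contains all indices. It follows that every arc of $J-N_2$ ends in $\mathcal C$.

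Columns $1,\dots,p$ of $J-N_2$ are nonzero because $b_{ii}>0$. Column $p+1$ is nonzero because it equals column $p+1$ of $J$. Hence

$$\{1,\dots,p+1\}\subseteq\mathcal C.\tag{4.7}$$

Next, $X=I_p+S$, where $S=S_2$ or $S=0$, and $I_p-H_1X=(B-S)X+S^2$. Let $w_1$ and $x_1$ be the first blocks of the vectors in (4.6). By (4.2) and (4.6),

$$\lambda w_1\ge(I_p-H_1X)w_1\ge(B-S)Xw_1=(1-\lambda)(B-S)x_1>0.$$

So each of $1,\dots,p$ lies in an initial class of $\Theta$.

For $P=\widetilde P_2$ we have $\Gamma_{p+1,1}\ge-(1-\gamma)l_{11}>0$. For $P=\overline P_2$ the $(1,1)$ block of $\Gamma$ is $S_2\ne0$. In both cases (4.7) shows that $\mathcal C$ is active. □

The preconditioners (3.5) improve in turn on those of [9].

**Theorem 4.5.** *Let $i\in\{1,2\}$, with the weights of $\widehat P_1$ anywhere in the range (3.4). Then (4.3) and (4.4) hold for $P=\widehat P_i$ and $P'=P_i^\sharp$. If $H$ is irreducible, $\gamma<1$ and $B$ has a positive diagonal, then*

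$$\rho(T_{\omega\gamma}(P_i^\sharp))<\rho(T_{\omega\gamma}(\widehat P_i)).$$

**Proof.** The first claim follows from Proposition 3.1 and Theorem 4.1. For the second, apply Theorem 4.3(b) with $P=P_i^\sharp$ and $P'=\widehat P_i$.

By (4.6), $Xw_1=(1-\lambda)x_1>0$, so some index $j\le p$ lies in an initial class of $\Theta$. For this index,

$$\Gamma_{jj}=1-(P_i^\sharp)_{jj}\le1-\frac1{1-b_{jj}}<0.$$

Also, $j$ lies in a final class of $I-\widehat P_iH$, by Proposition 3.1(b) if $i=1$ and by (4.7) if $i=2$. That class is active. □

It remains to determine how large the improvement over $P=I$ can be. For fixed $\gamma$ and $r>0$, define

$$t(r)=1-\gamma+\gamma r,\qquad h(r)=\frac{r^2}{t(r)},\qquad h(0)=0.$$

The function $h(r)/r$ is positive and nondecreasing. Hence $h$ is strictly increasing, and it maps $[0,1]$ continuously onto itself.

For a matrix $A$ partitioned like $H$, let $A[s]$ be $A$ with its $(2,1)$ block multiplied by $s$. The following lemma adapts the scaling argument used for the Stein–Rosenberg theorem in [12].

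**Lemma 4.2.** *Let $R\ge0$ be any matrix partitioned like $H$, let $E$ be its $(2,1)$ part, and let $\mu=\rho((I+\gamma E)(R-\gamma E))$.*

(a) *If $0<s\le s'$, then $\rho(R[s])\ge\sqrt{s/s'}\,\rho(R[s'])$.*

(b) *Let $r>0$. Then $\mu<r$ if and only if $\rho(R[t(r)])<r$, and $\mu=r$ if and only if $\rho(R[t(r)])=r$.*

**Proof.** (a) With $\sigma=\sqrt{s/s'}\le1$, the matrix $R[s]$ is diagonally similar to

$$\begin{bmatrix}R_{11}&\sigma R_{12}\\ \sigma s'R_{21}&R_{22}\end{bmatrix}\ge\sigma R[s'].$$

(b) The two sides of

$$rI-R[t(r)]=r(I-\gamma E)-(R-\gamma E)$$

are weak regular splittings of one matrix. Their iteration matrices have spectral radii $\rho(R[t(r)])/r$ and $\mu/r$. Lemma 2.3 gives the first equivalence.

If $\mu=r$, then $\rho(R[t(r)])\ge r$, while $\rho(R[t(r')])<r'$ for all $r'>r$. By continuity, $\rho(R[t(r)])=r$. Conversely, suppose $\rho(R[t(r)])=r$. Then $\mu\ge r>0$, so $\rho(R[t(\mu)])=\mu$. Part (a) gives $r\ge\sqrt{t(r)/t(\mu)}\,\mu$, that is, $h(r)\ge h(\mu)$. Hence $r=\mu$. □

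By (3.3), it is enough to state the bounds for $\omega=1$.

**Theorem 4.6.** *Assume (1.4) and $\rho(J)<1$. Let $m\ge2$ and $\lambda=\rho(T_{1\gamma}(I))$. Then $\mu=\rho(T_{1\gamma}(P^{(m)}))$ satisfies*

$$h^{-1}\big(\lambda^{2m-2}h(\lambda)\big)\le\mu\le\max\Big\{h(\lambda),\ h^{-1}\big(\lambda^{m-1}h(\lambda)\big)\Big\}.\tag{4.8}$$

*If $p,q\ge m$, then for every $\gamma\in[0,1]$ and $\lambda\in(0,1)$, every $\mu$ in the interval (4.8) occurs for some $H$ satisfying the assumptions.*

*Moreover, for all $p$ and $q$, the lower bound in (4.8) holds for every admissible $P\le P^{(m)}$ in place of $P^{(m)}$, and every such $P$ satisfies*

$$\rho(T_{\omega\gamma}(P))\ge\rho(T_{\omega\gamma}(I))^{2m-1}.\tag{4.9}$$

**Proof.** *Lower bound.* Let $P\le P^{(m)}$ be admissible, and in this part write $\mu=\rho(T_{1\gamma}(P))$. If $\mu\ge\lambda$, both the lower bound and $\mu\ge\lambda^{2m-1}$ are clear. So let $\mu<\lambda$, and put $s=t(\lambda)\in(0,1]$. By Lemmas 4.2(b) and 2.1, $J[s]x=\lambda x$ for some $x\ge0$, $x\ne0$.

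The map $A\mapsto A[s]$ is multiplicative on block lower triangular matrices. Therefore

$$P[s]\le\sum_{k=0}^{m-1}J_0[s]^k\le\sum_{k=0}^{m-1}J[s]^k.$$

Block multiplication and $KU\le0$ give

$$R[s]=I-P[s]H[s]-(1-s)\operatorname{diag}(0,KU)\ge I-P[s]H[s].$$

As $H[s]x=(1-\lambda)x$, we obtain $R[s]x\ge\lambda^mx$, and so $\rho(R[s])\ge\lambda^m$. For $\mu<r\le\lambda$, Lemma 4.2 yields

$$r>\rho(R[t(r)])\ge\sqrt{t(r)/t(\lambda)}\;\lambda^m,$$

that is, $h(r)>\lambda^{2m-2}h(\lambda)$. Letting $r\downarrow\mu$ proves the lower bound.

In particular $\mu>0$, and $h(\mu)/\mu\le h(\lambda)/\lambda$ gives $\mu\ge\lambda h(\mu)/h(\lambda)\ge\lambda^{2m-1}$. Now (4.9) follows from (3.3), because $1-\omega+\omega\lambda^{2m-1}\ge(1-\omega+\omega\lambda)^{2m-1}$ by convexity.

*Upper bound.* Let $P=P^{(m)}$, and let $G_k=-\sum_{a+b=k-1}C^aLB^b\ge0$ be the $(2,1)$ block of $J_0^k$. Then

$$R=J_0^m+P^{(m)}(J-J_0)=\begin{bmatrix}B^m&-\sum_{k=0}^{m-1}B^kU\\[2pt] G_m&C^m-\sum_{k=1}^{m-1}G_kU\end{bmatrix}.\tag{4.10}$$

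Fix $r\in(\lambda,1)$ and put $J^*=J[t(r)]/r$. By Lemma 4.2(b), $\rho(J^*)<1$. Let $R^*$ be the matrix (4.10) formed from $J^*$. Proposition 3.1(a) and Lemma 3.1, applied to $I-J^*$ with parameters $(1,0)$, give $\rho(R^*)<1$. Counting the factors $1/r$ and $t(r)$ in each term of (4.10), we find

$$R^*\ge\begin{bmatrix}r^{-m}R_{11}&r^{-1}R_{12}\\ t(r)r^{-m}R_{21}&R_{22}/h(r)\end{bmatrix}.$$

Let $\nu=\max\{h(r),h^{-1}(r^{m-1}h(r))\}$. Then $\nu\ge h(r)\ge r^2\ge r^m$ and $r/h(\nu)\le t(r)r^{-m}$. The matrix $R[t(\nu)]/\nu$ is diagonally similar to

$$\begin{bmatrix}R_{11}/\nu&R_{12}/r\\ rR_{21}/h(\nu)&R_{22}/\nu\end{bmatrix}\le R^*.$$

Thus $\rho(R[t(\nu)])<\nu$, and $\mu<\nu$ by Lemma 4.2(b). Letting $r\downarrow\lambda$ proves the upper bound.

*Attainment.* For $1\le a,b\le m$, let the only arcs of $J$ be those of the cycle

$$1\to\dots\to a\to p+1\to\dots\to p+b\to1.$$

Give each arc the weight $\alpha>0$, where $\alpha^{a+b}=\lambda^{a+b-2}h(\lambda)$. Then $\rho(J[t(\lambda)])=\lambda$, so $\rho(T_{1\gamma}(I))=\lambda$.

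By (4.10), each vertex of this cycle has exactly one outgoing arc in $R$. It is found by following the cycle for $m$ steps or until the next arrival at $p+1$, whichever comes first. Its weight is the product of the weights passed.

For $(a,b)=(1,1)$, the only cycle of $R$ is a loop of weight $\alpha^2$ at $p+1$. Hence $\mu=\alpha^2=h(\lambda)$. For $(a,b)=(1,m)$ and $(a,b)=(m,m)$, the only cycle of $R$ is $1\to p+1\to1$, and $\rho(R[s])^2=s\alpha^{a+b}$. Lemma 4.2(b) gives $h(\mu)=\alpha^{a+b}$, which equals $\lambda^{m-1}h(\lambda)$ and $\lambda^{2m-2}h(\lambda)$, respectively. So both endpoints of (4.8) occur.

Finally, the set of $J\ge0$ with $\rho(J[t(\lambda)])=\lambda$ is path connected. Indeed, this spectral radius is positive along the segment joining two members, and each point of the segment can be rescaled. Every member has $\rho(T_{1\gamma}(I))=\lambda$, and hence $\rho(J)<1$. Since $\mu$ depends continuously on $J$, all intermediate values occur. □

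For $m=2$, the interval (4.8) is $[\lambda^2,\lambda^{3/2}]$ when $\gamma=0$ and $[\lambda^3,\lambda]$ when $\gamma=1$. By (4.9), no preconditioner $I+Q$ with $0\le Q\le J_0$ can more than triple the asymptotic rate $-\log\rho$. This applies to $\widehat P_2$, and to $\widehat P_1$ when $\beta_i,\tau_j,1/\theta\le1$. The constant three is attained for $\omega=\gamma=1$. The preconditioners (3.5) are not subject to this limit, as the first example below shows.

## 5. Numerical examples

All values in this section are exact and follow from Lemma 4.2(b). We take $\omega=1$; the equalities and inequalities between spectral radii extend to $0<\omega<1$ by (3.3).

**Example 5.1** (the gain of $P_2^\sharp$). Let $p=q$ be even, and let $J$ be the matrix of the cycle $1\to2\to\dots\to n\to1$ with all weights equal to $\alpha\in(0,1)$. For $P=I$, $\widehat P_2$ and $P_2^\sharp$, the graph of $I-PH$ has exactly one cycle. These are, respectively, the full cycle, the cycle through the odd indices, and $1\to p+1\to1$.

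Each of them has weight product $\alpha^n$ and exactly one arc in the $(2,1)$ block. So $\rho(T_{1\gamma}(P))$ is the positive root of $r^\ell=t(r)\alpha^n$, with $\ell=n$, $n/2$ and $2$, respectively.

**Table 1.** Spectral radii in Example 5.1

| | $P=I$ | $P=\widehat P_2$ | $P=P_2^\sharp$ |
|---|---|---|---|
| $\gamma=0$ | $\alpha$ | $\alpha^2$ | $\alpha^{n/2}$ |
| $\gamma=1$ | $\alpha^{n/(n-1)}$ | $\alpha^{2n/(n-2)}$ | $\alpha^n$ |

The asymptotic rate for $P_2^\sharp$ is $n/4$ times that for $\widehat P_2$ when $\gamma=0$, and $(n-2)/2$ times when $\gamma=1$. Since $D=0$, the two preconditioners need the same number of operations.

**Example 5.2** (strictness needs a hypothesis). Let $p=q=2$, $b_{12}=c_{12}=\frac12$ and $l_{11}=l_{22}=u_{21}=-\frac12$, with all other entries of $J$ zero. Then $H$ is irreducible, $\rho(J)^3=\frac14$, and

$$I-\widetilde P_2H=\frac14\begin{bmatrix}0&0&1&0\\0&0&2&0\\2&1&0&0\\0&2&0&0\end{bmatrix},\qquad I-\widehat P_2H=\frac14\begin{bmatrix}0&0&1&0\\0&0&2&0\\0&2&0&0\\0&0&1&0\end{bmatrix}.$$

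Both matrices satisfy $\rho(R[s])^2=s/4$. So both methods have spectral radius $h^{-1}(\frac14)$ for every $\gamma$. Thus the condition $b_{ii}>0$ in the strict part of Theorem 4.4 cannot simply be deleted. The example also shows that the strict inequality in [9, Theorem 4.4] can fail when $p=2$.

**Example 5.3** (block triangularity is needed). Let $p=2$, $q=1$ and $J=\alpha(e_1e_3^T+e_3e_2^T+e_2e_1^T)$, with $0<\alpha<1$. Take

$$P=I+\alpha e_3e_2^T,\qquad P'=P+\alpha e_1e_3^T.$$

Then $P$ is two-sided, $P\le P'\le I+J$, and $P'$ meets every requirement of admissibility except block triangularity. We find $\rho(R[s])^2=s\alpha^3$ and $\rho(R'[s])^2=\alpha^3$. For every $\gamma\in(0,1]$, the two convergence factors therefore satisfy $\mu^2=t(\mu)\alpha^3<\alpha^3=\mu'^2$. The larger preconditioner is worse.

**Example 5.4** (admissibility alone is not enough). Let $p=3$, $q=1$, $b_{11}=b_{21}=b_{32}=\frac12$ and $u_{11}=l_{13}=-\frac12$, with all other entries of $J$ zero. The matrix $J$ is irreducible with row sums $1,\frac12,\frac12,\frac12$, so $\rho(J)<1$. Let $P$ and $P'$ be $\operatorname{diag}(I_3+S_1,1)$ with $(\beta_2,\beta_3)=(2,0)$ and $(2,1)$, respectively. Then

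$$R=\frac12\begin{bmatrix}1&0&0&1\\0&0&0&1\\0&1&0&0\\0&0&1&0\end{bmatrix},\qquad R'=\frac14\begin{bmatrix}2&0&0&2\\0&0&0&2\\1&0&0&0\\0&0&2&0\end{bmatrix}.$$

Both preconditioners are admissible and $P\le P'$. For $0<s\le1$, however, $\rho(R[s])=\frac12<\rho(R'[s])$. Hence $\rho(T_{1\gamma}(P))=\frac12<\rho(T_{1\gamma}(P'))$ for all $\gamma\in[0,1]$. By continuity, for each $\gamma$ this reversal persists for nearby weights in the range (3.4). So two-sidedness cannot be omitted from Theorem 4.1, even for the spectral radius inequality.

## 6. Conclusions

Under the sign and parameter conditions (1.4) and $\rho(J)<1$, the entrywise order of admissible preconditioners controls the GAOR error bounds at every step, as soon as one of the two preconditioners is two-sided. This explains the numerical observation of [9] about the diagonal hypotheses. It also shows that the preconditioners $P_i^\sharp$ dominate $\widehat P_i$, in the range (3.4), at essentially the same cost. Preconditioners $I+Q$ with $0\le Q\le J_0$ can at most triple the asymptotic rate, while the gain of $P_2^\sharp$ can grow linearly with $n$. Matrices and parameters outside (1.4) are not covered by these results.
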